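\documentclass[12pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ex}{\mathop{\bf E\/}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathbf{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\acc}{\mathrm{acc}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[1]{\langle#1\rangle}

\title{Time-Space Lower Bounds for Simon's Problem}
\author{Claude}
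\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Simon's problem, an algorithm has quantum query access to a function $f:\F_2^n\to\F_2^n$ and must decide whether $f$ is one-to-one or has a hidden period. Simon's algorithm makes $O(n)$ queries and stores $\Theta(n^2)$ bits of linear equations.

We show that nearly all of this memory is necessary. For some constant $c>0$, every quantum algorithm for Simon's problem with a memory of size $S\le cn^2$, counting qubits and classical bits together, makes at least $n\cdot 2^{\Omega(n/\sqrt S)}$ queries. The queries are unrestricted, and the algorithm may apply any quantum channel between them.

Hence algorithms with $O(n)$ queries need memory $\Omega(n^2)$, which is tight. Algorithms with polynomially many queries need memory $\Omega(n^2/\log^2 n)$, and algorithms with linear memory need $2^{\Omega(\sqrt n)}$ queries. As an application, the Even--Mansour cipher, which Simon's algorithm breaks, is secure against superposition attacks with memory $n^{2-\Omega(1)}$.

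One step of the proof resembles an idea from memory-samples lower bounds for learning~\cite{Raz17,GRT18}, in a setting in which the input can be read again.
\end{abstract}

\section{Introduction}

Can Simon's problem be solved efficiently with a memory of linear size?

In this problem~\cite{Sim97}, a function $f:\F_2^n\to\F_2^n$ is promised to be either one-to-one, or two-to-one with $f(x)=f(x+s)$ for some $s\neq 0$ and all $x$. One quantum query yields a random vector $a$ with $a\cdot s=0$. Simon's algorithm collects $O(n)$ such equations and solves them. Koiran, Nesme and Portier proved that $\Omega(n)$ queries are necessary~\cite{KNP05}.

The memory that the problem requires is less well understood. Producing one equation takes $2n$ qubits, and May and Schlieper reduced this to $n+1$, given access to hashed versions of $f$~\cite{MS22}. The stored equations, however, occupy $\Theta(n^2)$ bits. By comparison, Shor's algorithm finds a period in a cyclic group from a constant number of samples.

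Lower bounds for learning suggest that the equations have to be stored. Raz proved that solving a stream of random linear equations takes quadratic memory or exponentially many equations~\cite{Raz16}, and then gave a general method for such bounds~\cite{Raz17}. Garg, Raz and Tal refined the method and applied it to every learning problem whose matrix is a two-source extractor~\cite{GRT18}. Liu, Raz and Zhan allowed the learner a small linear number of qubits~\cite{LRZ23}. Very recently, Hamoudi, Magniez, Vidick and Wu proved the quadratic bound for parity learning with a fully quantum memory~\cite{HMVW}.

These results do not answer the question, because an oracle is not a stream. An algorithm may undo a query, prepare the same state twice, or run a subroutine backwards. Such abilities could matter: a nonsingular system of $n$ equations that can be {\em reread} is solvable in polynomial time with $O(n)$ additional bits~\cite{Wie86}. A lower bound must rule out every way of using the oracle in place of the stored equations. We know of no earlier memory lower bound for Simon's problem beyond the size of the query registers.

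\subsubsection*{Our Results}

Throughout, the memory size $S$ counts qubits and classical bits together. We prove that if $S\le cn^2$, an algorithm with at most $n\cdot 2^{cn/\sqrt S}$ queries has advantage $O(2^{-\sqrt S})$ on random instances of Simon's problem, and finds the period with probability $O(2^{-\sqrt S})$ (Corollary~\ref{cor:simon}). Thus a bounded-error algorithm with $T$ queries satisfies
$$
S=\Omega\!\left(\frac{n^2}{\log^2(2+T/n)}\right).
$$

We derive this from a statement about linear hashing (Theorem~\ref{thm:main}). Let $A$ be a random matrix with $m$ rows and let $h$ be a random function. Then an algorithm with memory $S$ and $T$ queries cannot distinguish $x\mapsto h(Ax)$ from a random function, once $m$ exceeds roughly $(\sqrt S+\log T)\log T$. The consequences are as follows.

\begin{enumerate}
\item {\bf Query-optimal algorithms:} Solving Simon's problem with $O(n)$ queries requires memory $\Omega(n^2)$. Simon's algorithm attains this bound.
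\item {\bf Efficient algorithms:} The memory needed with $\poly(n)$ queries is between $\Omega(n^2/\log^2 n)$ and $O(n^2)$.
\item {\bf Small memory:} With memory $O(n^{2-\delta})$, for a constant $0<\delta\le 1$, the number of queries is $2^{\Omega(n^{\delta/2})}$.
\item {\bf Hidden shifts:} The same tradeoff holds for detecting a hidden shift between two random functions on $\F_2^n$ (Section~\ref{sec:shift}).
\item {\bf The Even--Mansour cipher:} Kuwakado and Morii broke this cipher~\cite{EM97} with $O(n)$ superposition queries~\cite{KM12}. We show that every attack with $\poly(n)$ queries needs memory $\Omega(n^2/\log^2 n)$, even with superposition access to the cipher, the public permutation and both inverses (Section~\ref{sec:em}).
\end{enumerate}

We do not determine the entire tradeoff. It is possible that $2^{\Omega(n)}$ queries are needed whenever $S\le cn^2$. Proving this would also remove the factor $\log^2 n$ in the second item.

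\subsubsection*{Techniques}

One step of our proof resembles the high-moment argument of~\cite{Raz17,GRT18}. There, progress is measured by the $k$-th power of an inner product, which amounts to testing $k$ candidate secrets at once. The probability of reaching a given informative memory state is then exponentially small in a {\em product} of two parameters, and the memory size enters only through a union bound over states. Similarly, we test $j\approx\sqrt S$ linearly independent periods at once. They all lie in the kernel of $A$ with probability $2^{-jm}$, and this pays for a union bound over the memory states at a constant number of moments.

The induction in~\cite{GRT18} advances one sample at a time and needs each sample to be fresh. We use an induction that halves the length of the computation. The new observation is that the oracle couples queries only in {\em pairs}. Among many such pairs, one can find two large groups that lie in short and disjoint parts of the computation.

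We also use several ideas from elsewhere. Viewing the acceptance probability as a polynomial in the size of the hidden subgroup is due to~\cite{KNP05}. Cutting a computation into segments and paying for the memory at the cuts is the method of Borodin and Cook~\cite{BC82}, adapted to quantum algorithms in~\cite{KSW07}. Gaussians were used in place of a Boolean oracle by Raz and Tal~\cite{RT19}. Our expansion in Claim~\ref{claim:expand} is an analogue, for subspaces, of the forest formula of Brydges and Kennedy~\cite{BK87}.

\subsubsection*{Motivation and Discussion}

Simon's problem is the basic example of a hidden subgroup problem and of an exponential quantum speedup. The linear algebra at the end of Simon's algorithm is usually treated as routine post-processing. Our result shows that its memory cost belongs to the problem itself: no coherent use of the oracle avoids it. In cryptography, the result gives a bounded-storage guarantee for a cipher that is otherwise insecure against superposition queries.

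\subsubsection*{Related Work}

Aaronson asked for query-space tradeoffs for the collision problem, and noted that the known techniques applied only to problems with long outputs~\cite[Section~3]{Aar21}. Hao, Huang and Liu then proved a tradeoff for a nested collision problem with a short output~\cite{HHL26}, and Gao, Ji and Xie proved one for a total Boolean function~\cite{GJX26}. Magniez and Zur gave tight tradeoffs for collision finding by label-symmetric algorithms~\cite{MZ26}; see also the recent preprint~\cite{Col26}. For all of these problems, restricting the memory changes the number of queries polynomially. For Simon's problem it changes from $O(n)$ to $2^{\Omega(\sqrt n)}$. Although Simon's problem is a special case of the collision problem, our bound does not address Aaronson's question, which concerns larger numbers of queries.

\section{Preliminaries}

Logarithms are binary, $\im=\sqrt{-1}$, and $[N]=\{1,\ldots,N\}$. We write $\chi_a(x)=(-1)^{a\cdot x}$, and $\one_V$ for the indicator function of a set $V$. For a subspace $V\subseteq\F_2^n$,
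\begin{equation}\label{eq:indicator}
\one_V(x)=\Ex_{a\in_R V^\perp}[\chi_a(x)].
\end{equation}
For $m\ge 0$, let $\HH_m$ be the distribution of the kernel of a uniformly random $m\times n$ matrix over $\F_2$. Any $j$ fixed linearly independent vectors all lie in $H\sim\HH_m$ with probability $2^{-jm}$.

\subsubsection*{Norms}

We use three standard facts. First, a quantum channel does not increase the trace norm $\norm{X}_{\tr}$ of any matrix $X$, Hermitian or not. Second, a complex trigonometric polynomial $P$ of degree at most $L$ satisfies $\sup|P'|\le L\sup|P|$ on $\R$ (Bernstein's inequality). By applying linear functionals, the same holds when the coefficients lie in a normed space. Third, a finite-dimensional complex normed space has a basis of unit vectors whose coordinate functionals have norm~$1$ (Auerbach's lemma).

\subsubsection*{Sequences and Differences}

For a sequence $G(0),G(1),\ldots$ and an integer $b\ge1$, let
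$$
[G]_b=\sup_{m\ge0}\; 2^{(b-1/2)m}\,|G(m)|.
$$
For integers $i$ and $D\ge 0$, define the commuting operators
$$
(\nabla_iG)(m)=G(m+1)-2^{-i}G(m),\qquad \nabla^D=\nabla_0\nabla_1\cdots\nabla_{D-1}.
$$
The operator $\nabla^D$ annihilates every polynomial in $2^{-m}$ of degree less than $D$. Since $\prod_{i\ge0}(1+2^{-i})<5$,
\begin{equation}\label{eq:five}
\sup_m|(\nabla^DG)(m)|\le 5\sup_m|G(m)|.
\end{equation}

\subsubsection*{Space-Bounded Quantum Algorithms}

\begin{definition}{\bf Space-Bounded Algorithm:}\label{def:alg}
An algorithm with memory $S\ge1$ and $T\ge1$ queries to $f:\F_2^n\to\F_2^\ell$ starts in a fixed state $\rho_0$ on $\CC^{2^S}$. For each $t\in[T]$, every basis vector $v$ has a label $(\mathsf x_t(v),\mathsf y_t(v))\in\F_2^n\times\F_2^\ell$, and
$$
O_t|v\rangle=(-1)^{\mathsf y_t(v)\cdot f(\mathsf x_t(v))}|v\rangle,
\qquad
\rho_t=\Phi_t(O_t\rho_{t-1}O_t),
$$
where $\Phi_t$ is an arbitrary quantum channel that does not depend on $f$. The output is the result of a fixed measurement of $\rho_T$.
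\end{definition}

The {\em standard oracle} $|x,y\rangle\mapsto|x,y+f(x)\rangle$ is a special case, by a Hadamard transform on $y$. So are controlled queries and queries to a single output bit. An algorithm that uses the standard oracle has $S\ge n+\ell$. The channels allow measurements, resets, randomness and any amount of temporary workspace.

For an algorithm that accepts or rejects, $\acc(f)$ denotes the acceptance probability. Its {\em advantage} in distinguishing two distributions of $f$ is the absolute difference between the two expectations of $\acc(f)$.

\section{Overview of the Proof}

Let $F(m)$ be the acceptance probability on a random function that is constant on the cosets of $H\sim\HH_m$. We want to show that $F(m)$ is close to its limit $F(\infty)$, which corresponds to $H=\{0\}$.

Write the acceptance probability as a sum over {\em paths}, that is, sequences of query points $x_1,\ldots,x_{2T}$. Each query appears twice, once on each side of the density matrix. Call two positions of a path a {\em collision} if their points differ by a nonzero element of $H$. The contribution of a path depends on $H$ only through its collisions. Therefore $F$ is a polynomial in $2^{-m}$, and its terms of degree at least $J$ come from paths with at least $J$ linearly independent collisions.

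Take $j\approx\sqrt S$ and $J=1200j$. The main lemma, Lemma~\ref{lemma:main}, says that $|(\nabla^JF)(m)|\le R\cdot 2^{-(j-1/2)m}$, where $\log R$ is about $(S+j\log T)\log T$. Thus, for $m$ beyond roughly $(\log R)/j$, the sequence $F$ behaves like a bounded polynomial in $2^{-m}$ of degree less than $J$. Such a sequence is close to its limit after $O(J)$ further steps (Claim~\ref{claim:decay}), and the theorem follows.

The main lemma is proved by induction on the length of the paths, in three steps.

First, Claim~\ref{claim:expand} expands $\nabla^JF$ into terms, each of which prescribes $J$ independent collisions at fixed positions. Each term is again an expectation over a genuine random oracle. To obtain such an expansion, we first replace the bits of the oracle by Gaussians.

Second, Claim~\ref{claim:groups} finds two disjoint sets of positions, each a union of at most two short intervals and each containing $j$ independent collisions. We cut the computation into a constant number of intervals and sum over the memory states at the cuts. Each summand has the form $\Ex[Z_0Z_1Z_2]$, where $Z_1$ and $Z_2$ come from the two sets and $|Z_0|\le1$. It is therefore at most $(\Ex|Z_1|^2\cdot\Ex|Z_2|^2)^{1/2}$ in absolute value.

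Third, $\Ex|Z_1|^2$ is itself a sum over paths, of at most half the original length. As a function of $m$, it has no terms of degree less than $j$, since it requires $j$ independent collisions. The induction hypothesis controls its terms of high degree (Claim~\ref{claim:constraints}), and boundedness controls the degrees in between. Hence it decays at the rate $2^{-(j-1/2)m}$, and so does $\Ex|Z_2|^2$.

We need two sets of positions because of the square root. With only one, each level of the induction would halve the rate of decay.

\section{Main Result}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds. Let $\QQ$ be an algorithm with memory $S$ and $T$ queries to a function from $\F_2^n$ to $\F_2^\ell$. Let $0<\eps\le\frac12$, and let
\begin{equation}\label{eq:m}
m\;\ge\; C\cdot\log\Big(2+\tfrac{T}{\sqrt S}\Big)\cdot\Big(\sqrt S+\log\tfrac{T\ell}{\eps}\Big).
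\end{equation}
Let $A\in\F_2^{m\times n}$ and $h:\F_2^m\to\F_2^\ell$ be independent and uniformly random. Then $\QQ$ distinguishes $x\mapsto h(Ax)$ from a uniformly random function with advantage at most $\eps$.
\end{theorem}

For the proof, fix
\begin{equation}\label{eq:params}
j=\lceil\sqrt S\,\rceil,\qquad J=1200j,\qquad d=4^S,\qquad L=\big\lceil(15T\ell/\eps)^2\big\rceil.
\end{equation}

\subsection{Programs, Kernels and Additional Notation}

The induction passes through pieces of $\QQ$ that are not algorithms. We therefore work with a larger class of objects.

\subsubsection*{Paths and Programs}

A {\bf path} of length $N$ is a sequence $p=((x_1,k_1),\ldots,(x_N,k_N))$ with $x_t\in\F_2^n$ and $k_t\in\{-L,\ldots,L\}^\ell$. For $g:\F_2^n\to\R^\ell$, let
$$
\omega_g(p)=\exp\Big(\im\sum_{t}\inner{k_t,g(x_t)}\Big),
$$
where $\inner{\cdot,\cdot}$ is the usual inner product on $\R^\ell$. A {\bf form} is a function $\lambda(p)=\sum_{t\in I}x_t$, for a fixed set $I\subseteq[N]$.

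\begin{definition}{\bf Program:}\label{def:program}
A program of length $N$ is a function on paths given by
$$
\alpha(p)=M_N(x_N,k_N)\cdots M_1(x_1,k_1).
$$
Here $M_t(x,k):E_{t-1}\to E_t$ are linear maps between complex normed spaces of dimension at most $d$, with $E_0=E_N=\CC$. We require that for all $t$, all $\phi:\F_2^n\to\{-1,1\}$ and all $g:\F_2^n\to\R^\ell$,
\begin{equation}\label{eq:contract}
\Big\lVert\sum_{x,k}\phi(x)\,e^{\im\inner{k,g(x)}}\,M_t(x,k)\Big\rVert_{E_{t-1}\to E_t}\le1.
\end{equation}
A {\bf mixture} is a finite sum $\sum_iz_i\alpha_i$ of programs of the same length, with $\sum_i|z_i|\le1$.
\end{definition}

Let $\alpha^*(p)=\overline{\alpha(-p)}$, where $-p$ is obtained from $p$ by negating every $k_t$.

\begin{claim}\label{claim:closure}
Programs and mixtures have the following properties.
\begin{enumerate}
\item Every mixture $\alpha$ satisfies $|\sum_p\alpha(p)\omega_g(p)|\le1$ for every $g$.
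\item A mixture remains a mixture when multiplied by any one of
$$
\chi_a(\lambda(p)),\qquad \one_V(\lambda(p)),\qquad \one[B\lambda(p)=u],\qquad \inner{k_t,k_{t'}}/(\ell L^2),
$$
where $\lambda$ is a form, $V$ is a subspace, $B$ is a matrix and $a,u$ are vectors.
\item If $\alpha,\alpha'$ are programs, then so are $\alpha^*$ and the concatenation $(p,p')\mapsto\alpha(p)\alpha'(p')$.
\item If $[N]$ is partitioned into $q$ intervals, then a program of length $N$ is a sum of at most $d^{q-1}$ products of programs, with one factor on each interval.
\end{enumerate}
\end{claim}

\begin{proof}
By linearity it suffices to consider programs. The sum in Item~1 is the product of the $N$ maps in Equation~\eqref{eq:contract}, with $\phi=1$.

For Item~2, multiplying $M_t(x,k)$ by $\chi_a(x)$ preserves Equation~\eqref{eq:contract}. This gives the first multiplier. The second follows by Equation~\eqref{eq:indicator}, and the third since $\one[B\lambda=u]=\Ex_y[\chi_y(u)\chi_{B^{\top}y}(\lambda)]$ for a uniform $y$. Next, add a real number $\theta$ to the $i$-th coordinate of every $g(x)$. The map in Equation~\eqref{eq:contract} becomes a trigonometric polynomial in $\theta$ of degree at most $L$, with norm at most~$1$. By Bernstein's inequality, multiplying $M_t(x,k)$ by $(k)_i/L$ preserves Equation~\eqref{eq:contract}. The last multiplier is the average over $i\in[\ell]$ of $(k_t)_i(k_{t'})_i/L^2$.

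For Item~3, fix coordinates in each $E_t$. The program $\alpha^*$ uses the matrices $\overline{M_t(x,-k)}$ and the norms $z\mapsto\norm{\bar z}_{E_t}$. Concatenation is immediate, since a program begins and ends with the space $\CC$.

For Item~4, use Auerbach's lemma to write the identity map at each of the $q-1$ cuts as a sum of at most $d$ maps $z\mapsto \zeta(z)\,v$, with $\norm{\zeta}=\norm{v}=1$. Absorb $\zeta$ into the step before the cut and $v$ into the step after it.
\end{proof}

\subsubsection*{Kernels}

A {\bf kernel} is a function $K:\F_2^n\to\R$ that is a convex combination of the characters $\chi_a$. Indicators of subspaces are kernels, and so are products and convex combinations of kernels. By Claim~\ref{claim:closure}, multiplication by $K(\lambda(p))$ preserves mixtures.

The matrix $(K(x+x'))_{x,x'}$ is positive semidefinite. We write $g\sim K$ for a centered Gaussian function $g:\F_2^n\to\R^\ell$ whose $\ell$ coordinates are independent, each with this covariance matrix. Let
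\begin{equation}\label{eq:psi}
\Psi_K(p)=\Ex_{g\sim K}[\omega_g(p)]=\exp\Big(-\tfrac12\sum_{t,t'}\inner{k_t,k_{t'}}\,K(x_t+x_{t'})\Big)\in(0,1].
\end{equation}
If $K=\one_H$ for a subspace $H$, then $g$ is constant on the cosets of $H$, with independent standard Gaussian values on different cosets.

\subsubsection*{Profiles}

For an integer $q\ge0$, let $\FF_q(N)$ be the set of all sequences
\begin{equation}\label{eq:profile}
F(m)=\Ex_{H\sim\HH_m}\Big[\sum_p\alpha(p)\,\Psi_{K\cdot\one_H}(p)\prod_{i=1}^q\one_H(\lambda_i(p))\Big],\qquad m=0,1,2,\ldots,
\end{equation}
where $\alpha$ is a mixture of length at most $N$, $K$ is a kernel, and $\lambda_1,\ldots,\lambda_q$ are forms. None of these depends on $m$ or $H$. We call $F$ a {\bf profile} with $q$ constraints. By Items~1 and~2 of Claim~\ref{claim:closure}, applied for each fixed $H$, every profile satisfies $|F(m)|\le1$.

\subsection{Proof of Theorem~\ref{thm:main}}

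The theorem rests on the following lemma, whose proof is in Section~\ref{sec:mainlemma}.

\begin{lemma}\label{lemma:main}
Every $F\in\FF_0(2T)$ satisfies $[\nabla^JF]_j\le R$, for a number $R\ge 5$ with
$$
\log R=O\Big(j\cdot\log\big(2+\tfrac{T}{\sqrt S}\big)\cdot\big(j+\log(T\ell L)\big)\Big).
$$
The implied constant is absolute.
\end{lemma}

We need two more claims. The first replaces $\QQ$ by a program. For a subspace $H$, let $\acc_H$ be the expectation of $\acc(f)$ over a uniformly random $f$ that is constant on the cosets of $H$.

\begin{claim}\label{claim:simulate}
There is a program $\alpha$ of length $2T$ such that, for every subspace $H$,
$$
\Big|\acc_H-\sum_p\alpha(p)\Psi_{\one_H}(p)\Big|\le\eps/3.
$$
\end{claim}

\begin{proof}
Let $\sigma(\theta)=\mathrm{sign}(\sin\theta)$, and let $\varphi(\theta)=\sum_{|k|<L}(1-|k|/L)\,\hat\sigma(k)\,e^{\im k\theta}$ be its Fej\'er mean. The function $\varphi$ is real and odd, and $|\varphi|\le1$. We have $\hat\sigma(0)=0$ and $|\hat\sigma(k)|\le2/(\pi|k|)$. By Parseval's identity, the mean of $(\sigma-\varphi)^2$ over a period is at most
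$$
\frac{8}{\pi^2}\Big(\sum_{k=1}^L\frac1{L^2}+\sum_{k>L}\frac1{k^2}\Big)\le\frac2L.
$$
A standard Gaussian modulo $2\pi$ has density at most $\sum_{k\in\mathbb Z}e^{-k^2/2}<3$ relative to the uniform distribution. Hence
\begin{equation}\label{eq:fejer}
\Ex_{\theta\sim N(0,1)}\big[(\sigma(\theta)-\varphi(\theta))^2\big]\le6/L.
\end{equation}

For $g:\F_2^n\to\R^\ell$, let $\tilde O_t$ be the diagonal matrix whose entry at $v$ is
$$
\prod_{i\,:\,\mathsf y_t(v)_i=1}\varphi\big(g(\mathsf x_t(v))_i\big).
$$
Expanding the product gives $\tilde O_t=\sum_{x,k}e^{\im\inner{k,g(x)}}Y_t(x,k)$. Here $Y_t(x,k)$ is diagonal, does not depend on $g$, and is supported on the vectors $v$ with $\mathsf x_t(v)=x$. Inserting signs $\phi(x)$ into this sum only changes the signs of diagonal entries, so the operator norm stays at most~$1$.

Let the inner spaces of $\alpha$ be the $2^S\times2^S$ matrices with the trace norm, and let
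$$
M_{2t-1}(x,k):X\mapsto Y_t(x,k)X,\qquad M_{2t}(x,k):X\mapsto\Phi_t\big(XY_t(x,k)\big).
$$
Precede the first map by $z\mapsto z\rho_0$. Follow the last map by $X\mapsto\tr(\Pi X)$, where $0\preceq\Pi\preceq I$ is the accepting outcome. Equation~\eqref{eq:contract} holds, and $\sum_p\alpha(p)\omega_g(p)$ is the expression for the acceptance probability with every $O_t$ replaced by $\tilde O_t$.

It remains to bound the error, by a hybrid argument as in~\cite{BBBV97}. Let $g\sim\one_H$ and define $f$ by $(-1)^{f(x)_i}=\sigma(g(x)_i)$. Since $\sigma$ is odd, $f$ is uniform among the functions that are constant on the cosets of $H$, and $f$ is independent of the numbers $|g(x)_i|$. These numbers determine
$$
\delta(x)=\sum_{i=1}^\ell\big|\sigma(g(x)_i)-\varphi(g(x)_i)\big|,
$$
and $\Ex[\delta(x)^2]\le6\ell^2/L$ by Equation~\eqref{eq:fejer}. The entry of $O_t-\tilde O_t$ at $v$ has absolute value at most $\delta(\mathsf x_t(v))$. The state $\rho=\rho_{t-1}$ of $\QQ$ depends only on $f$, so
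$$
\Ex\norm{O_t\rho O_t-\tilde O_t\rho\tilde O_t}_{\tr}
\le2\Ex\norm{(O_t-\tilde O_t)\rho}_{\tr}
\le2\Big(\Ex\big[\tr\big((O_t-\tilde O_t)^2\rho\big)\big]\Big)^{1/2}
\le\frac{5\ell}{\sqrt L}.
$$
Replace the queries one at a time, starting from the last. The replaced steps do not increase the trace norm, so the total expected error is at most $5T\ell/\sqrt L\le\eps/3$.
\end{proof}

The second claim recovers the decay of a sequence from the decay of its differences.

\begin{claim}\label{claim:decay}
Let $b\ge1$ and $D\ge0$ be integers. Assume that $|G(m)|\le1$ for all $m$, and that $G(m)=O(2^{-bm})$ as $m\to\infty$, with an arbitrary implied constant. Then
$$
[G]_b\le2^{(b+2)D}\cdot\max\big\{5,\,[\nabla^DG]_b\big\}.
$$
\end{claim}

\begin{proof}
Let $G_i=\nabla^iG$, so that $G_{i+1}(m)=G_i(m+1)-2^{-i}G_i(m)$. It suffices to show that $[G_i]_b\le\max\{5,\,2^{b+2}[G_{i+1}]_b\}$ for every $i\ge0$.

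\medskip\noindent{\bf Case I: $i\le b-1$.}
Since $G_i(m)=O(2^{-bm})$, we have $2^{ir}G_i(m+r)\to0$ as $r\to\infty$. Iterating the recurrence gives $G_i(m)=-\sum_{r\ge0}2^{i(r+1)}G_{i+1}(m+r)$. Hence
$$
[G_i]_b\le2^i\sum_{r\ge0}2^{-r/2}\,[G_{i+1}]_b\le2^{b+2}[G_{i+1}]_b.
$$

\noindent{\bf Case II: $i\ge b$.}
Let $y_m=2^{(b-1/2)m}|G_i(m)|$. By Equation~\eqref{eq:five}, $y_0\le5$. The recurrence gives
$$
y_{m+1}\le2^{-1/2}\,y_m+2^{b-1/2}\,[G_{i+1}]_b.
$$
Since $2^{-1/2}+2^{-5/2}<1$, induction on $m$ shows that $y_m\le\max\{5,\,2^{b+2}[G_{i+1}]_b\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\alpha$ be the program of Claim~\ref{claim:simulate}, and let $F\in\FF_0(2T)$ be its profile with the constant kernel $K=1$. Let $F(\infty)=\sum_p\alpha(p)\Psi_{\one_{\{0\}}}(p)$. Given $A$, the function $x\mapsto h(Ax)$ is uniform among the functions that are constant on the cosets of $\ker A$. So the advantage of $\QQ$ is at most $|F(m)-F(\infty)|+2\eps/3$.

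Let $m_0=\lceil(\log R)/(j-\frac12)\rceil$, with $R$ as in Lemma~\ref{lemma:main}, and let
$$
G(r)=\tfrac12\big(F(m_0+r)-F(\infty)\big).
$$
Then $|G(r)|\le1$. Also $G(r)=O(2^{-r})$, since $H\sim\HH_{m_0+r}$ is nonzero with probability at most $2^{n-r}$. The operator $\nabla^J$ annihilates constants, so Lemma~\ref{lemma:main} gives
$$
|(\nabla^JG)(r)|\le R\cdot2^{-(j-1/2)(m_0+r)}\le2^{-r/2}.
$$
By Claim~\ref{claim:decay} with $b=1$ and $D=J$, we get $|G(r)|\le5\cdot8^J\cdot2^{-r/2}$. Therefore $|F(m)-F(\infty)|\le\eps/3$ whenever
$$
m\ge m_0+6J+2\log(30/\eps).
$$
Since $\log L=O(\log(T\ell/\eps))$, this follows from Equation~\eqref{eq:m} for a large enough $C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:main}}\label{sec:mainlemma}

Define
$$
R_q(N)=\max\Big\{5,\;\sup_{F\in\FF_q(N)}[\nabla^{J+q}F]_j\Big\}.
$$
This quantity is nondecreasing in $N$, and our goal is to bound $R_0(2T)$. We will show that $R_0(N)=5$ for $N\le J$, and then bound $R_0(N)$ in terms of $R_0(N/2)$.

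\subsubsection*{Removing the Constraints}

\begin{claim}\label{claim:constraints}
For every $q\ge0$, we have $R_{q+1}(N)\le2^{j+3}\cdot R_q(N)$.
\end{claim}

\begin{proof}
Let $F\in\FF_{q+1}(N)$, and let $\lambda$ be its last form. Let $A$ be a uniformly random matrix with $m+1$ rows and let $H=\ker A$. For a uniform $y\in\F_2^{m+1}$,
$$
\one_H(\lambda)=\Ex_y\big[(-1)^{y\cdot A\lambda}\big].
$$
The value $y=0$ has probability $2^{-m-1}$. It contributes $F_0(m+1)$, where $F_0\in\FF_q(N)$ is $F$ with its last constraint omitted.

Fix $y\ne0$, and multiply $A$ on the left by an invertible matrix whose first row is $y$. The result is uniform and has the same kernel. Its first row is $a=A^\top y$, and its other rows have a kernel $H'\sim\HH_m$ that is independent of $a$. Since $\one_H=\one_{a^\perp}\one_{H'}$, the contribution of $y$ is
$$
F_1(m)=\Ex_a\;\Ex_{H'\sim\HH_m}\Big[\sum_p\alpha(p)\,\chi_a(\lambda)\prod_{i=1}^q\one_{a^\perp}(\lambda_i)\cdot\Psi_{(K\one_{a^\perp})\cdot\one_{H'}}(p)\prod_{i=1}^q\one_{H'}(\lambda_i)\Big].
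$$
By Claim~\ref{claim:closure}, $F_1$ is an average of members of $\FF_q(N)$.

Let $(\mathsf PG)(m)=G(m+1)$ and $(\mathsf ZG)(m)=2^{-m-1}G(m)$. We have shown that
$$
\mathsf PF=\mathsf Z\mathsf PF_0+F_1-\mathsf ZF_1.
$$
Put $D=J+q$. A direct calculation gives $\nabla_i\mathsf Z=\frac12\mathsf Z\nabla_{i-1}$, so
$$
\nabla^{D+1}\mathsf Z=2^{-D-1}\,\mathsf Z\,\nabla_{-1}\nabla^D,\qquad \nabla^{D+1}=\nabla_D\nabla^D.
$$
The operator $\mathsf P$ commutes with every $\nabla_i$. Neither $\mathsf P$ nor $\mathsf Z$ increases $[\cdot]_j$, and $\nabla_i$ increases it by a factor of at most $1+2^{-i}$. Thus each of the three terms contributes at most $2R_q(N)$, and $[\mathsf P\nabla^{D+1}F]_j\le6R_q(N)$. Using Equation~\eqref{eq:five} for the value at $m=0$,
\[
[\nabla^{D+1}F]_j\le\max\big\{5,\;2^{j-1/2}\cdot6R_q(N)\big\}\le2^{j+3}R_q(N).\qedhere
\]
\end{proof}

\subsubsection*{Expanding into Collisions}

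A {\bf collision term} of length $N$ is a sequence
\begin{equation}\label{eq:term}
\Gamma(m)=\Ex_{H\sim\HH_m}\Big[\sum_p\alpha(p)\,\Psi_{K\cdot\one_H}(p)\prod_{r=1}^J\one_H(\lambda_r)\,\one[B\lambda_r=u_r]\Big].
\end{equation}
Here $\alpha$ is a mixture of length $N$, $K$ is a kernel, $B\in\F_2^{J\times n}$ is a fixed matrix, $u_1,\ldots,u_J$ is a basis of $\F_2^J$, and $\lambda_r=x_{t_r}+x_{t'_r}$ for fixed positions $t_r<t'_r$.

\begin{claim}\label{claim:expand}
Let $F$ be a profile without constraints, defined by a mixture of length $N$. Then
$$
[\nabla^JF]_j\le2^{J^2}\cdot(N^2\ell L^2)^J\cdot\sup_\Gamma\,[\Gamma]_j,
$$
where $\Gamma$ ranges over the collision terms of length $N$.
\end{claim}

\begin{proof}
Let $\alpha$ and $K$ define $F$, and let $U=\F_2^J$. Choose $H\sim\HH_m$ and a uniform $B\in\F_2^{J\times n}$ independently. For a fixed subspace $W\subseteq U$ of codimension $r$, the subspace $H\cap B^{-1}(W)$ has distribution $\HH_{m+r}$.

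Fix $H$, $B$ and a path $p$. For $u\in U$, let
\begin{equation}\label{eq:w}
w(u)=-\tfrac12\sum_{t,t'}\inner{k_t,k_{t'}}\,K(x_t+x_{t'})\,\one_H(x_t+x_{t'})\,\one[B(x_t+x_{t'})=u].
\end{equation}
For a subset $W\subseteq U$, let $w(W)=\sum_{u\in W}w(u)$. By Equation~\eqref{eq:psi}, every subspace $W$ of codimension $r$ satisfies
\begin{equation}\label{eq:Fw}
F(m+r)=\Ex_{H,B}\Big[\sum_p\alpha(p)\,e^{w(W)}\Big].
\end{equation}

We decompose $e^{w(W)}$ as a sum over the subspaces of $W$. For $0\le\theta\le1$, let $\kappa_\theta(\{0\})=e^{\theta w(0)}$. For a nonzero subspace $V\subseteq U$, let
\begin{equation}\label{eq:kappa}
\kappa_\theta(V)=\sum_{V'}w(V\setminus V')\int_0^\theta\kappa_\tau(V')\,e^{(\theta-\tau)w(V)}\,d\tau,
\end{equation}
where $V'$ ranges over the hyperplanes of $V$. Then
$$
\tfrac{d}{d\theta}\kappa_\theta(V)=w(V)\,\kappa_\theta(V)+\sum_{V'}w(V\setminus V')\,\kappa_\theta(V').
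$$
Sum this over all subspaces $V\subseteq W$. For a fixed $V'\subseteq W$, the sets $V\setminus V'$ that occur are the nonzero cosets of $V'$ in $W$, and they partition $W\setminus V'$. So $\kappa_\theta(V')$ has total coefficient $w(V')+w(W\setminus V')=w(W)$. Thus $y(\theta)=\sum_{V\subseteq W}\kappa_\theta(V)$ satisfies $y'=w(W)y$ and $y(0)=1$, which gives
\begin{equation}\label{eq:sumV}
e^{w(W)}=\sum_{V\subseteq W}\kappa_1(V).
\end{equation}

Substitute Equation~\eqref{eq:sumV} into Equation~\eqref{eq:Fw}, and average over all $W$ of codimension $r$. For $0\le r\le J$, we obtain
$$
F(m+r)=\Ex_{H,B}\Big[\sum_p\alpha(p)\sum_{V\subseteq U}\kappa_1(V)\prod_{i=0}^{\dim V-1}\frac{2^{J-r}-2^i}{2^J-2^i}\Big].
$$
Now $(\nabla^JF)(m)=\sum_{r=0}^Jc_rF(m+r)$, where $\sum_rc_rz^r=\prod_{i=0}^{J-1}(z-2^{-i})$. If $V\ne U$, the product in the last display is a polynomial in $2^{-r}$ of degree less than $J$, so $V$ contributes nothing. If $V=U$, the product is $1$ for $r=0$, and $0$ for $1\le r\le J$. Since $|c_0|\le1$,
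\begin{equation}\label{eq:top}
|(\nabla^JF)(m)|\le\Big|\Ex_{H,B}\Big[\sum_p\alpha(p)\,\kappa_1(U)\Big]\Big|.
\end{equation}

Unrolling Equation~\eqref{eq:kappa} gives
$$
\kappa_1(U)=\sum_{u_1,\ldots,u_J}\;\prod_{r=1}^Jw(u_r)\int_{0\le\theta_1\le\cdots\le\theta_J\le1}\exp\Big(\sum_{r=0}^J(\theta_{r+1}-\theta_r)\,w(W_r)\Big)\,d\theta.
$$
The sum is over the ordered bases of $U$, with $W_r=\mathrm{span}(u_1,\ldots,u_r)$, $\theta_0=0$ and $\theta_{J+1}=1$. By Equation~\eqref{eq:psi}, the integrand equals $\Psi_{K'\cdot\one_H}(p)$, where
$$
K'=K\cdot\sum_{r=0}^J(\theta_{r+1}-\theta_r)\,\one_{B^{-1}(W_r)}.
$$
This is a kernel, and it does not depend on $p$, $H$ or $m$.

Since $u_r\ne0$, Equation~\eqref{eq:w} writes $w(u_r)$ as a sum over the pairs $t_r<t'_r$. Fix $B$, the basis, $\theta$ and the $J$ pairs. By Claim~\ref{claim:closure},
$$
\alpha(p)\cdot\prod_{r=1}^J\frac{-\inner{k_{t_r},k_{t'_r}}}{\ell L^2}\,K(x_{t_r}+x_{t'_r})
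$$
is a mixture. So the corresponding part of Equation~\eqref{eq:top} is $(\ell L^2)^J$ times a collision term. There are at most $2^{J^2}$ bases and $N^{2J}$ choices of pairs, and the domain of integration has volume at most~$1$.
\end{proof}

\subsubsection*{Two Disjoint Groups of Collisions}

Fix a collision term $\Gamma$ of length $N$. Say that $(p,H)$ is {\em feasible} if the product of the indicators in Equation~\eqref{eq:term} equals~$1$. For a pair of positions $\pi=\{t,t'\}$, let $\lambda_\pi=x_t+x_{t'}$.

\begin{claim}\label{claim:matching}
If $\Gamma$ is not identically zero, then $N>J$. Moreover, there are $600j$ disjoint pairs $\pi\subseteq[N]$ and linearly independent vectors $u_\pi\in\F_2^J$, such that $\lambda_\pi\in H$ and $B\lambda_\pi=u_\pi$ for every feasible $(p,H)$.
\end{claim}

\begin{proof}
Consider the multigraph on $[N]$ with edges $\{t_r,t'_r\}$, for $r\in[J]$. Along a cycle the forms $\lambda_r$ sum to zero, while the vectors $u_r$ do not. So if there is a cycle, nothing is feasible and $\Gamma=0$. Hence the graph is a forest with $J$ edges, and $N>J$.

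In each tree with $v$ vertices, choose $\lfloor v/2\rfloor\ge(v-1)/2$ disjoint pairs of vertices, not necessarily adjacent. This gives at least $J/2=600j$ pairs, and we keep exactly that many. For a chosen pair $\pi$, let $P_\pi\subseteq[J]$ be the set of edges that connect its two vertices in the forest, and let $u_\pi=\sum_{r\in P_\pi}u_r$. Since $\lambda_\pi=\sum_{r\in P_\pi}\lambda_r$, feasibility implies that $\lambda_\pi\in H$ and $B\lambda_\pi=u_\pi$.

Take a nonempty family of chosen pairs. As the pairs are disjoint, each of their vertices has odd degree in the symmetric difference of the sets $P_\pi$. This symmetric difference is therefore nonempty, and the corresponding sum of the vectors $u_\pi$ is nonzero.
\end{proof}

\begin{claim}\label{claim:groups}
Given $600j$ disjoint pairs in $[N]$, there are a partition of $[N]$ into at most $23$ intervals and two disjoint sets $I_1,I_2\subseteq[N]$ with the following properties. Each of $I_1,I_2$ is a union of intervals of the partition, has size at most $N/4$, and contains at least $j$ of the pairs.
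\end{claim}

\begin{proof}
Since $N\ge1200$, we can cut $[N]$ into at most $16$ intervals of length at most $N/8$. There are $1200j$ paired positions. With at most $7$ further cuts, every interval contains at most $150j$ of them.

The {\em type} of a pair is the set of one or two intervals that it meets. There are at most $\binom{24}{2}=276$ types, so some type has at least $j$ pairs. Let $I_1$ be the union of its intervals. At most $300j$ pairs meet $I_1$. Among the other pairs, of which there are at least $300j$, some type again has at least $j$ pairs. Let $I_2$ be the union of its intervals.
\end{proof}

\subsubsection*{Bounding a Collision Term}

The next claim is the only step of the induction that uses the bound $d$ on the dimension.

\begin{claim}\label{claim:term}
Every collision term $\Gamma$ of length $N$ satisfies
$$
[\Gamma]_j\le d^{22}\cdot2^{O(j^2)}\cdot R_0(N/2).
$$
\end{claim}

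\begin{proof}
Assume that $\Gamma\ne0$, and apply Claims~\ref{claim:matching} and~\ref{claim:groups}. Let $I_0=[N]\setminus(I_1\cup I_2)$. For $i\in\{0,1,2\}$, let $p^i$ be the restriction of the path $p$ to $I_i$. For $i\in\{1,2\}$, choose a set $\mathcal M_i$ of $j$ pairs inside $I_i$, and let
$$
\xi_i(p^i)=\prod_{\pi\in\mathcal M_i}\one_H(\lambda_\pi)\,\one[B\lambda_\pi=u_\pi].
$$
Let $\xi_0=1$. By Claim~\ref{claim:matching}, multiplying the summand of Equation~\eqref{eq:term} by $\xi_1\xi_2$ does not change it.

After this multiplication, absorb $\prod_r\one[B\lambda_r=u_r]$ into the mixture $\alpha$. Cut each of its programs along the partition of Claim~\ref{claim:groups}, and concatenate the pieces that belong to the same set $I_i$. By Claim~\ref{claim:closure}, $\Gamma$ is a linear combination, with coefficients of total absolute value at most $d^{22}$, of sequences
$$
\Gamma'(m)=\Ex_{H\sim\HH_m}\Big[\sum_p\;\prod_{i=0}^2\gamma_i(p^i)\,\xi_i(p^i)\cdot\Psi_{K\cdot\one_H}(p)\prod_{r=1}^J\one_H(\lambda_r(p))\Big],
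$$
where $\gamma_0,\gamma_1,\gamma_2$ are programs. It remains to bound $[\Gamma']_j$.

Split each form as $\lambda_r(p)=\sum_{i=0}^2\lambda_r^i(p^i)$. Given $H$, choose $g\sim K\cdot\one_H$ and uniform $a_1,\ldots,a_J\in H^\perp$, all independently. Define
$$
Z_i=\sum_{p^i}\gamma_i(p^i)\,\xi_i(p^i)\,\omega_g(p^i)\prod_{r=1}^J\chi_{a_r}\big(\lambda_r^i(p^i)\big).
$$
By Equations~\eqref{eq:indicator} and~\eqref{eq:psi}, $\Gamma'(m)=\Ex[Z_0Z_1Z_2]$. By Claim~\ref{claim:closure}, $|Z_0|\le1$ always. Let $G_i(m)=\Ex[|Z_i|^2]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
[\Gamma']_j\le\big([G_1]_j\cdot[G_2]_j\big)^{1/2}.
\end{equation}

Fix $i\in\{1,2\}$. Expand $Z_i\overline{Z_i}$, and negate the vectors $k_t$ in the second path. This does not affect $\xi_i$ or any form, so
$$
G_i(m)=\Ex_{H\sim\HH_m}\Big[\sum_{p,p'}\gamma_i(p)\,\gamma_i^*(p')\,\xi_i(p)\,\xi_i(p')\,\Psi_{K\cdot\one_H}(p,p')\prod_{r=1}^J\one_H\big(\lambda_r^i(p)+\lambda_r^i(p')\big)\Big].
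$$
Here $p$ and $p'$ have length $|I_i|\le N/4$, and $(p,p')$ is their concatenation. The function $\gamma_i(p)\gamma_i^*(p')$ is a program, and the indicators that involve $B$ turn it into a mixture. The remaining indicators are $q=J+2j$ constraints. Hence $G_i\in\FF_q(N/2)$. In particular, $|G_i(m)|\le1$, and by Claim~\ref{claim:constraints},
$$
[\nabla^{J+q}G_i]_j\le2^{(j+3)q}\cdot R_0(N/2).
$$

If $\xi_i(p)\ne0$, then the $j$ vectors $\lambda_\pi(p)$, for $\pi\in\mathcal M_i$, lie in $H$. They are linearly independent, because their images under $B$ are. For a fixed $p$, this has probability at most $2^{-jm}$. There are finitely many paths and $\Psi\le1$, so $G_i(m)=O(2^{-jm})$ as $m\to\infty$. By Claim~\ref{claim:decay} with $b=j$ and $D=J+q$,
$$
[G_i]_j\le2^{(j+2)(J+q)}\cdot2^{(j+3)q}\cdot R_0(N/2)=2^{O(j^2)}\cdot R_0(N/2).
$$
Substituting into Equation~\eqref{eq:cs} proves the claim.
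\end{proof}

\subsubsection*{Completing the Induction}

\begin{proof}[Proof of Lemma~\ref{lemma:main}]
Collision terms of length at most $J$ vanish, by Claim~\ref{claim:matching}. So Claim~\ref{claim:expand} gives $R_0(N)=5$ for $N\le J$. For $J<N\le2T$, Claims~\ref{claim:expand} and~\ref{claim:term} give
$$
R_0(N)\le\Lambda\cdot R_0(N/2),\qquad\text{where}\qquad\Lambda=2^{J^2}\cdot(4T^2\ell L^2)^J\cdot d^{22}\cdot2^{O(j^2)}.
$$
By Equation~\eqref{eq:params}, $\log d\le2j^2$, so $\log\Lambda=O\big(j^2+j\log(T\ell L)\big)$. Starting from $N=2T$, we reach $N\le J$ after at most $2\log(2+T/\sqrt S)$ halvings. The lemma follows with $R=R_0(2T)$.
\end{proof}

\subsection{Lower Bounds for a Single Period}

Theorem~\ref{thm:main} concerns a hidden subspace of random dimension. We now isolate dimension one. Let $\DD_0$ be the uniform distribution on functions $f:\F_2^n\to\F_2^\ell$. Let $\DD_1$ be the distribution obtained by choosing a uniform $s\ne0$, and then a uniform $f$ with $f(x)=f(x+s)$ for all $x$.

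\begin{theorem}\label{thm:period}
There is a constant $c_0>0$ for which the following holds. Assume that
$$
n\le S\le c_0n^2,\qquad \ell\le4^{\sqrt S},\qquad T\le n\cdot2^{c_0n/\sqrt S}.
$$
Then an algorithm with memory $S$ and $T$ queries distinguishes $\DD_0$ from $\DD_1$ with advantage at most $8\cdot2^{-\sqrt S}$.
\end{theorem}

\begin{proof}
Let $r=\lceil\sqrt S\,\rceil$, $m=n+r$ and $\eps=2^{-2r}$. We first check Equation~\eqref{eq:m}. Put $\eta=n/\sqrt S$, so that $c_0^{-1/2}\le\eta\le\sqrt S$. If $c_0$ is small enough, then
$$
\log\big(2+T/\sqrt S\big)\le1+\log\eta+c_0\eta\le\eta/(10C).
$$
Also $\log T\le\log S+c_0\eta\le3\sqrt S$, and hence $\sqrt S+\log(T\ell/\eps)\le10\sqrt S$. The right side of Equation~\eqref{eq:m} is therefore at most $\eta\sqrt S=n$.

Let $H\sim\HH_m$. By a union bound over pairs of independent vectors, $\Pr[\dim H\ge2]\le2^{2n-2m}=2^{-2r}$. For $s\ne0$, we have $H=\{0,s\}$ exactly when the matrix annihilates $s$ and is injective on a fixed complement of $\{0,s\}$. This has probability at least $2^{-m}(1-2^{n-1-m})\ge2^{-m-1}$. Hence $\Pr[\dim H=1]\ge2^{-r-2}$, and conditioned on this event $s$ is uniform.

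Let $\Delta$ be the advantage in distinguishing $\DD_0$ from $\DD_1$. By Theorem~\ref{thm:main},
$$
\eps\ge\big|\Ex_H[\acc_H]-\acc_{\{0\}}\big|\ge2^{-r-2}\Delta-2^{-2r}.
$$
Thus $\Delta\le8\cdot2^{-r}$.
\end{proof}

\subsection{Main Corollary}

To meet the promise of Simon's problem, we use a result of Zhandry. It is proved there for equal domain and range, and the general case follows by restricting the domain.

\begin{lemma}[{\cite[Section~3.1]{Zha15}}]\label{lemma:zhandry}
Let $X,Y$ be finite sets with $|X|\le|Y|$. A quantum algorithm with $T$ queries distinguishes a uniformly random function from $X$ to $Y$ from a uniformly random one-to-one function with advantage $O(T^3/|Y|)$.
\end{lemma}

For $\ell\ge n$, a {\em random Simon function} is obtained by choosing a uniform $s\ne0$, and then a uniform one-to-one map from the cosets of $\{0,s\}$ to $\F_2^\ell$.

\begin{corollary}\label{cor:simon}
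There is a constant $c>0$ for which the following holds. Let $\ell\ge n$. Let $\QQ$ be an algorithm with memory $S\le cn^2$ that makes $T\le n\cdot2^{cn/\sqrt S}$ queries to the standard oracle of a function from $\F_2^n$ to $\F_2^\ell$. Then:
\begin{enumerate}
\item $\QQ$ distinguishes a random Simon function from a random one-to-one function with advantage $O(2^{-\sqrt S})$.
\item On a random Simon function, $\QQ$ outputs the period with probability $O(2^{-\sqrt S})$.
\end{enumerate}
In particular, every bounded-error algorithm for Simon's problem satisfies $S=\Omega\big(n^2/\log^2(2+T/n)\big)$.
\end{corollary}

\begin{proof}
Since $S\ge n+\ell$, we have $n\le S$ and $\ell\le4^{\sqrt S}$. If $c$ is small enough, then Theorem~\ref{thm:period} applies even to $T+2$ queries, because $n/\sqrt S\ge c^{-1/2}$. Also $(T+2)^3/2^\ell\le2^{9\sqrt S-n}\le2^{-\sqrt S}$.

By Lemma~\ref{lemma:zhandry}, replacing $\DD_0$ by a random one-to-one function changes the acceptance probability by $O(2^{-\sqrt S})$. The same holds for replacing $\DD_1$ by a random Simon function: fix $s$ and apply the lemma to the set of cosets of $\{0,s\}$. Item~1 now follows from Theorem~\ref{thm:period}, for up to $T+2$ queries.

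For Item~2, we may assume that the output $\tilde s$ is nonzero. Erase the rest of the memory and query $\tilde s$. Reset the address register to $0$, query again, and accept if the response register holds $0$. This algorithm has memory $S$. It never accepts a one-to-one function, and it accepts a Simon function when $\tilde s=s$. So Item~2 follows from Item~1.

Finally, for large $n$, a bounded-error algorithm must have $S>cn^2$ or $\log(T/n)>cn/\sqrt S$. In both cases the last assertion holds.
\end{proof}

\section{Applications}

\subsection{Hidden Shifts}\label{sec:shift}

A {\em random shifted pair} is a function $f:\F_2\times\F_2^n\to\F_2^\ell$ in which $f(0,\cdot)$ is uniformly random and $f(1,x)=f(0,x+s)$, for an independent uniform $s\in\F_2^n$.

\begin{corollary}\label{cor:shift}
Assume that $n+1\le S\le c_0n^2$, that $2\ell\le4^{\sqrt S}$, and that $T\le n\cdot2^{c_0n/\sqrt S}$. Then an algorithm with memory $S$ and $T$ queries distinguishes a random shifted pair from a uniformly random function with advantage $O(2^{-\sqrt S})$.
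\end{corollary}

\begin{proof}
On $\F_2\times\F_2^n$, the distribution $\DD_1$ is a convex combination of two distributions. With probability at least $1/2$, the period has the form $(1,s)$, and $f$ is a random shifted pair. Otherwise the period is $(0,s)$ with $s\ne0$; call this distribution $\DD'$.

By Theorem~\ref{thm:period} in dimension $n+1$, the advantage between $\DD_1$ and the uniform distribution is $O(2^{-\sqrt S})$. The same holds for $\DD'$. To see this, apply Theorem~\ref{thm:period} in dimension $n$ to the function $x\mapsto(f(0,x),f(1,x))$, which has $2\ell$ output bits. A label $((b,x),y)$ in Definition~\ref{def:alg} becomes the label $(x,y')$, where $y'$ holds $y$ in block $b$ and zero in the other block. Subtracting the two estimates proves the corollary.
\end{proof}

\subsection{The Even--Mansour Cipher}\label{sec:em}

Let $P$ be a uniformly random permutation of $\F_2^n$, and let $k_1,k_2\in\F_2^n$ be independent uniform keys. The Even--Mansour cipher is $E(x)=P(x+k_1)+k_2$. An attacker queries the standard oracles of $P,P^{-1},E,E^{-1}$, and tries to distinguish $(P,E)$ from two independent random permutations.

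To answer inverse queries, we build the permutations from random functions by the Thorp shuffle, which was used as a cipher in~\cite{MRS09}. Let $v_1,v_2,\ldots$ run cyclically through the $n$ unit vectors of $\F_2^n$. In round $i$ of the shuffle, each pair $\{x,x+v_i\}$ is swapped independently with probability $1/2$.

\begin{lemma}[\cite{Mor08}]\label{lemma:thorp}
There is $\ell=\poly(n)$ such that $\ell$ rounds of the Thorp shuffle give a permutation within total variation distance $2^{-n}$ of a uniformly random permutation of $\F_2^n$.
\end{lemma}

Morris proves that the mixing time is polynomial in $n$. The error $2^{-n}$ follows by $O(n)$ repetitions, since a block of $n$ rounds is one step of a random walk on the symmetric group.

\begin{corollary}\label{cor:em}
There is a constant $c>0$ such that every attacker with memory $S\le cn^2/\log^2n$ and $T\le2^{cn/\sqrt S}$ superposition queries has advantage $O(2^{-\sqrt S})$ against the Even--Mansour cipher.
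\end{corollary}

\begin{proof}
Take $\ell$ from Lemma~\ref{lemma:thorp}, and let $f:\F_2\times\F_2^n\to\F_2^\ell$. For $b\in\F_2$, let $P_b$ apply, for $i=1,\ldots,\ell$ in order, the involutions
\begin{equation}\label{eq:round}
x\;\mapsto\;x+\big(f(b,x)_i+f(b,x+v_i)_i\big)\cdot v_i.
\end{equation}
For a uniform $k\in\F_2^n$, run the attacker with $P=P_0$ and $E=P_1+k$.

If $f$ is uniform, then $P_0$ and $P_1$ are independent Thorp shuffles. If $f$ is a random shifted pair, then each round of $P_1$ is the corresponding round of $P_0$ conjugated by $x\mapsto x+s$. In this case $E(x)=P(x+s)+s+k$, and the keys $s$ and $s+k$ are uniform and independent. By Lemma~\ref{lemma:thorp}, these two experiments are within distance $O(2^{-n})$ of the two experiments that the attacker tries to distinguish.

The bit in parentheses in Equation~\eqref{eq:round} is not changed by the round. So a round can be performed in place with one extra qubit and four single-bit queries: compute the bit, use it, and uncompute it. To answer a query of the attacker, apply the required permutation in place, add the result to the response register, and undo the permutation. For each fixed $k$, this is an algorithm with memory $S+1$ and $O(\ell T)$ queries to $f$.

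We have $S\ge2n$ and $n/\sqrt S\ge c^{-1/2}\log n$. For a small enough $c$, the conditions of Corollary~\ref{cor:shift} therefore hold for this algorithm. Averaging over $k$ completes the proof.
\end{proof}

\subsection{Comparison with~\cite{HMVW}}

If $s=(x,1)$, a uniform vector orthogonal to $s$ has the form $(a,a\cdot x)$, which is a sample for parity learning. So an algorithm that uses its oracle only to draw Simon's equations is a parity learner. For such a learner with at most $n^2/10$ qubits, \cite{HMVW} proves a lower bound of $2^{\Omega(n)}$ samples, which is stronger than our bound in that restricted model. That proof redraws the secret between samples, and it relies on each sample being independent of the past given the secret. This fails for a fixed oracle, with which the memory remains correlated. Corollary~\ref{cor:simon} covers every query algorithm, and its proof does not use~\cite{HMVW}.

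\end{document}
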